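\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\Hm}{\boldsymbol{\mathsf{H}}}
\newcommand{\Id}{\boldsymbol{\mathsf{I}}}
\newcommand{\Um}{\boldsymbol{\mathsf{U}}}
\newcommand{\cX}{\mathcal{X}}
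\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ball}{\mathcal{B}_{\mathbf{0}}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{The Capacity of Gaussian MIMO Channels with Arbitrary Compact Input Spaces to Within 1/8 Bit per Real Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real multiple-input multiple-output channel with white Gaussian noise, a fixed channel matrix of rank $r$, and inputs confined to a compact set is considered. An upper and a lower bound on the capacity are given that differ by $\frac r2\log_2\frac{32}{27}<0.123\,r$ bits. The matrix need not be square or invertible, the set need not be convex, and the gap depends neither on the amplitude nor on the condition number. Both bounds are read off from one convex quadratic minimization over input distributions, which involves only pairwise distances. The same gap holds under finitely many additional feasible constraints on the means of continuous costs. Under the support constraint alone, equiprobable signaling over a finite list of points loses at most one further bit in total, and the capacity exceeds the cutoff rate by at most $\frac r2\log_2\frac4\eu$ bits, which is best possible.
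\end{abstract}

\section{Introduction}\label{sec:intro}
An average power constraint leads to a closed formula for the capacity of a multiple-input multiple-output (MIMO) Gaussian channel \cite{telatar}. A constraint on the \emph{support} of the input does not. Smith \cite{smith} proved that the optimal input of the scalar amplitude-constrained channel takes finitely many values, and related structural results for vector channels appear in \cite{shamai,rassouli}. For identity channel matrices and norm constraints, duality arguments give upper bounds that become tight as the amplitude grows \cite{mckellips,thangaraj}.

General channel matrices $\Hm$ and convex input spaces $\cX$ were treated by Dytso, Goldenbaum, Shamai, and Poor \cite{dytso}; see also \cite{dytsoJ}. For invertible $\Hm\in\R^{n\times n}$, their gap theorem \cite[Th.~8]{dytso} places the capacity within
\begin{equation}
\log\rho(\cX,\Hm)+\tfrac12\log(\pi n)\label{eq:oldgap}
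\end{equation}
bits of the entropy power inequality (EPI) lower bound. Here, $\rho(\cX,\Hm)$ is the volume of the smallest centered ball containing $\Hm\cX$ divided by the volume of $\Hm\cX$. This ratio is unbounded already for $n=2$, and the EPI bound admits no uniform gap: for the unit disk and $\Hm=\mathrm{diag}(t,1/t)$, the bound does not depend on $t$, whereas the capacity grows without limit. Building on \cite{jog}, Favano, Ferrari, Magarini, and Barletta \cite{favano} derived a sphere packing upper bound for convex input spaces. Its gap to the EPI bound vanishes at high amplitude for each fixed invertible matrix. For general sets, Mourtada \cite{mourtada} determined the minimax redundancy, which equals the capacity, up to universal multiplicative factors.

Another line of work uses only pairwise distances between signal points. It includes the cutoff rate \cite{gallager}, the lower bounds based on Jensen's inequality in \cite{huber} and \cite[Th.~5]{dytso}, and the mixture entropy estimates of \cite{kolchinsky,lee}. The upper bound closest to ours is that of Kolchinsky and Tracey \cite{kolchinsky}. Together with other known results, it yields a uniform gap of about $0.72$ bit per dimension (see Remark~\ref{rem:known}).

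The present paper gives a gap of less than $0.123$ bit per real dimension for every channel matrix and every compact input space. The main step is a duality upper bound whose auxiliary output distribution is defined on a complex space.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:problem} fixes the channel model and introduces, for $\theta>0$, the quantity
\[
J_\theta(\cX,\Hm)=-\log\min_{P}\E\Bigl[\eu^{-\frac\theta4\|\Hm(\X-\X')\|^2}\Bigr],
\]
where $\X$ and $\X'$ are drawn independently from a distribution $P$ on $\cX$. Section~\ref{sec:bounds} bounds the capacity from both sides in terms of $J_\theta$. Section~\ref{sec:gap} contains the main result, Theorem~\ref{thm:gap}, by which
\[
J_{3/4}(\cX,\Hm)-0.0682\,r\;\le\;C(\cX,\Hm)\;\le\;J_{3/4}(\cX,\Hm)+0.0544\,r
\]
for every nonempty compact $\cX$ and every $\Hm$ of rank $r$. We then show that, for suitable $\theta$, the new upper bound is never worse than the one behind \eqref{eq:oldgap}. With separate choices of $\theta$, the upper and lower bounds meet at high amplitude whenever $\Hm\cX$ has positive $r$-dimensional volume. The same section determines the largest possible difference between capacity and cutoff rate, and it provides finite constellations that come within $0.123\,r+1$ bits of the capacity. Section~\ref{sec:cost} adds average cost constraints, and Section~\ref{sec:conclusion} lists open questions.

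The quantity $J_\theta$ comes from a convex quadratic problem. It has a closed form in symmetric cases, but in general we claim neither a closed form nor a polynomial-time algorithm. We also do not show that the gap is optimal. We show that no estimate of the form $J_\theta+\text{constant}\cdot r$, with $\theta$ fixed, can halve it.

\subsection{Notation}
We write $\x$ for a vector, $\X$ for a random vector, and $\Hm$ for a matrix. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $A$ about the origin is $\ball(A)$, and $\Vol$ is Lebesgue measure. The transpose $(\cdot)^T$ never includes complex conjugation. The density of $\mathcal N(\mathbf 0,t\Id_r)$ is $\phi_t$. The symbol $\log$ stands for the binary logarithm, and
\begin{equation}
\kappa(t)\coloneqq(t-1)\log\eu-\log t,\qquad t>0.\label{eq:kappa}
\end{equation}
The function $\kappa$ decreases on $(0,1]$, vanishes at $1$, and increases on $[1,\infty)$.

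\section{Problem Statement}\label{sec:problem}
Let $\Hm\in\R^{n_r\times n_t}$ be a fixed matrix of rank $r\ge1$, known at both ends of the channel
\[
\Y=\Hm\X+\Z .
\]
The noise $\Z\sim\mathcal N(\mathbf 0,\Id_{n_r})$ is independent of $\X$. Throughout, the input space $\cX\subset\R^{n_t}$ is \emph{nonempty and compact}. Boxes, balls, constant-envelope sets, and finite constellations are all admitted. Writing $\cP(\cX)$ for the Borel probability measures on $\cX$, the capacity is
\begin{equation}
C(\cX,\Hm)\coloneqq\max_{P\in\cP(\cX)}I(\X;\Y),\qquad \X\sim P.\label{eq:capacity}
\end{equation}
The set $\cP(\cX)$ is weakly compact, and $I(\X;\Y)=h(\Y)-h(\Z)$ is concave and weakly continuous on it. Continuity follows from dominated convergence, since every output density lies between fixed multiples of $\eu^{-(\|\y\|+R)^2/2}$ and $\eu^{-\max\{\|\y\|-R,0\}^2/2}$, where $R=\max_{\x\in\cX}\|\Hm\x\|$.

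For $\theta>0$ and finite measures $\mu,\nu$ on $\cX$, put
\[
k_\theta(\x,\x')\coloneqq\eu^{-\frac\theta4\|\Hm(\x-\x')\|^2},\qquad
\cE_\theta(\mu,\nu)\coloneqq\iint k_\theta(\x,\x')\dd\mu(\x)\dd\nu(\x'),
\]
and $\cE_\theta(\mu)\coloneqq\cE_\theta(\mu,\mu)$. Our aim is to compare \eqref{eq:capacity} with
\begin{equation}
J_\theta(\cX,\Hm)\coloneqq-\log\min_{P\in\cP(\cX)}\cE_\theta(P).\label{eq:J}
\end{equation}
This quantity is classical. The value $J_{1/2}$ is the cutoff rate of the channel \cite{gallager}, and $2^{J_\theta}$ is the maximum diversity of $\cX$ for the similarity kernel $k_\theta$ \cite{leinster}. We drop the arguments $(\cX,\Hm)$ when they are clear.

\begin{remark}\label{rem:rank}
Let the columns of $\Um\in\R^{n_r\times r}$ be an orthonormal basis of the range of $\Hm$. Then $\Um^T\Y$ is a sufficient statistic, $\Um^T\Z$ is standard normal, and $\|\Um^T\Hm\x\|=\|\Hm\x\|$. Replacing $\Hm$ by $\Um^T\Hm$ therefore changes neither $I(\X;\Y)$ nor $k_\theta$. From now on we assume $n_r=r$.
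\end{remark}

Let $p_\mu(\y)\coloneqq\int\phi_{1/\theta}(\y-\Hm\x)\dd\mu(\x)$. Since $\phi_{1/\theta}*\phi_{1/\theta}=\phi_{2/\theta}$,
\begin{equation}
\cE_\theta(\mu,\nu)=\Bigl(\frac{4\pi}{\theta}\Bigr)^{\frac r2}\int_{\R^r}p_\mu(\y)p_\nu(\y)\dd\y .\label{eq:L2}
\end{equation}
Hence $\cE_\theta$ obeys the Cauchy--Schwarz inequality, and the minimization in \eqref{eq:J} is convex.

\section{Upper and Lower Bounds on the Capacity}\label{sec:bounds}

\subsection{Upper Bounds}
We begin with two standard facts. The first is the usual optimality condition for the cutoff rate, stated for a general kernel.

\begin{lem}\emph{(Optimality Condition)}\label{lem:kkt}
Let $k:\cX\times\cX\to\R$ be continuous and symmetric. Then $\iint k\dd P\dd P$ attains its minimum $\alpha$ over $\cP(\cX)$, and every minimizer $P^\star$ satisfies
\[
\int k(\x,\x')\dd P^\star(\x')\ge\alpha\qquad\text{for all }\x\in\cX .
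\]
\end{lem}
\begin{IEEEproof}
The objective is weakly continuous on a weakly compact set, so the minimum exists. Along the segment $(1-\varepsilon)P^\star+\varepsilon\delta_{\x}$, where $\delta_{\x}$ is the point mass at $\x$, its derivative at $\varepsilon=0$ equals $2\int k(\x,\x')\dd P^\star(\x')-2\alpha$. This derivative is nonnegative.
\end{IEEEproof}

\begin{lem}\emph{(Sub-Mean Inequality)}\label{lem:submean}
Let $f:\mathbb C^r\to\mathbb C$ be entire, with $\log|f(\z)|\le a+b\|\z\|^2$ for some constants $a,b$. Let $\Z,\Z'$ be independent standard normal vectors in $\R^r$. If $f(\uu)\ne0$, then
\[
\E\bigl[\log|f(\uu+\Z+\iu\Z')|\bigr]\ge\log|f(\uu)| .
\]
\end{lem}
\begin{IEEEproof}
For fixed $\z\in\mathbb C^r$, the function $t\mapsto f(\uu+t\z)$ is entire in one variable. Jensen's formula \cite[Th.~15.18]{rudin} gives
\[
\frac1{2\pi}\int_0^{2\pi}\log|f(\uu+\eu^{\iu\omega}\z)|\dd\omega\ge\log|f(\uu)| .
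\]
Substitute $\z=\Z+\iu\Z'$ and take expectations. By the growth condition, the positive part of the integrand is integrable, so the two integrals may be exchanged. The claim follows because the law of $\eu^{\iu\omega}(\Z+\iu\Z')$ does not depend on $\omega$.
\end{IEEEproof}

The next lemma is the main step. As in other duality arguments \cite{lapidoth}, the output entropy is bounded by a cross entropy. Before doing so, we append independent noise to the output as an imaginary part. This makes the noise circularly symmetric, so that Lemma~\ref{lem:submean} can remove it.

\begin{lem}\emph{(Complex Duality Bound)}\label{lem:dual}
Let $\theta>0$ and let $\mu$ be a nonzero finite positive measure on $\cX$. Every input $\X$ with values in $\cX$ satisfies
\begin{equation}
I(\X;\Y)\le\log\cE_\theta(\mu)-2\,\E\Bigl[\log\int k_\theta(\X,\x')\dd\mu(\x')\Bigr]+r\kappa(\theta).\label{eq:dual}
\end{equation}
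\end{lem}
\begin{IEEEproof}
Let $\tilde\mu$ be the image of $\mu$ under $\Hm$. As $\tilde\mu$ has compact support,
\[
f(\z)\coloneqq\int\exp\Bigl(-\frac\theta4(\z-\uu)^T(\z-\uu)\Bigr)\dd\tilde\mu(\uu)
\]
is entire on $\mathbb C^r$. On $\cX$, the function $f(\Hm\x)=\int k_\theta(\x,\x')\dd\mu(\x')$ is continuous and positive. For $\y,\w\in\R^r$, expanding the square gives
\[
f(\y+\iu\w)=\eu^{\frac\theta4\|\w\|^2}\int\eu^{-\frac\theta4\|\y-\uu\|^2-\frac{\iu\theta}2\w^T(\y-\uu)}\dd\tilde\mu(\uu).
\]
Thus $|f(\y+\iu\w)|\le\mu(\cX)\eu^{\theta\|\w\|^2/4}$, which is the growth condition of Lemma~\ref{lem:submean}. Moreover, with $\mathbf d=\uu-\uu'$ and $\bar\uu=(\uu+\uu')/2$,
\begin{equation}
|f(\y+\iu\w)|^2\eu^{-\theta\|\w\|^2}=\iint\eu^{-\frac\theta2\|\y-\bar\uu\|^2-\frac\theta8\|\mathbf d\|^2}\;\eu^{-\frac\theta2\|\w\|^2+\frac{\iu\theta}2\w^T\mathbf d}\dd\tilde\mu(\uu)\dd\tilde\mu(\uu').\label{eq:square}
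\end{equation}
The integrand in \eqref{eq:square} is absolutely integrable in all four variables. The integral of its first factor over $\y$ and the integral of its second factor over $\w$ both equal $(2\pi/\theta)^{r/2}\eu^{-\theta\|\mathbf d\|^2/8}$. The integral of \eqref{eq:square} over $\R^{2r}$ is therefore $(2\pi/\theta)^r\cE_\theta(\mu)$, and
\begin{equation}
q(\y,\w)\coloneqq\Bigl(\frac\theta{2\pi}\Bigr)^r\,\frac{|f(\y+\iu\w)|^2\,\eu^{-\theta\|\w\|^2}}{\cE_\theta(\mu)}\label{eq:q}
\end{equation}
is a probability density on $\R^{2r}$.

Let $\Z'\sim\mathcal N(\mathbf 0,\Id_r)$ be independent of $(\X,\Z)$. Then
\begin{align*}
I(\X;\Y)&\stackrel{a)}{=}h(\Y,\Z')-r\log(2\pi\eu)\\
&\stackrel{b)}{\le}-\E[\log q(\Y,\Z')]-r\log(2\pi\eu)\\
&\stackrel{c)}{=}\log\cE_\theta(\mu)-2\,\E\bigl[\log|f(\Hm\X+\Z+\iu\Z')|\bigr]+r\kappa(\theta)\\
&\stackrel{d)}{\le}\log\cE_\theta(\mu)-2\,\E[\log f(\Hm\X)]+r\kappa(\theta).
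\end{align*}
Step $a)$ uses the independence of $\Z'$ and $h(\Z)=h(\Z')=\frac r2\log(2\pi\eu)$. Step $b)$ is the nonnegativity of relative entropy. Step $c)$ inserts \eqref{eq:q} and $\E[\|\Z'\|^2]=r$. Step $d)$ is Lemma~\ref{lem:submean}, applied conditionally on $\X$.
\end{IEEEproof}

\begin{theorem}\emph{(Pairwise Upper Bound)}\label{thm:upper}
For every nonempty compact $\cX$, every $\Hm$ of rank $r$, and every $\theta>0$,
\[
C(\cX,\Hm)\le\bar C_\theta(\cX,\Hm)\coloneqq J_\theta(\cX,\Hm)+r\kappa(\theta).
\]
\end{theorem}
\begin{IEEEproof}
In Lemma~\ref{lem:dual}, take for $\mu$ a minimizer of \eqref{eq:J}. The first term on the right of \eqref{eq:dual} is then $-J_\theta$. By Lemma~\ref{lem:kkt}, the integral in the second term is at least $2^{-J_\theta}$ everywhere on $\cX$. Hence $I(\X;\Y)\le-J_\theta+2J_\theta+r\kappa(\theta)$ for every input.
\end{IEEEproof}

\begin{remark}
The normalization of \eqref{eq:q} is an instance of Bargmann's isometry \cite{bargmann}. In the language of quantum optics, $q$ is the Husimi density \cite{husimi} of a superposition of coherent states. Viewing the cutoff rate through one unit vector that has a large overlap with all signal states is an idea found in the work of Dalai \cite{dalai}.
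\end{remark}

\subsection{Lower Bounds}
The lower bound uses familiar tools: the generalized mutual information of a Gaussian decoding metric \cite{kaplan}, and an exponential tilt in the manner of Gallager \cite{gallager} before Jensen's inequality is applied. The function $v$ below is needed only in Section~\ref{sec:cost}.

\begin{lem}\emph{(Tilted Jensen Bound)}\label{lem:lower}
Let $\theta>0$, let $v:\cX\to\R$ be continuous, and let $\X,\X'$ be independent with the same distribution on $\cX$. Then
\[
I(\X;\Y)-\E[v(\X)]\ge-\log\E\Bigl[k_\theta(\X,\X')\,2^{\frac{v(\X)+v(\X')}2}\Bigr]-\frac r2\kappa(2\theta).
\]
\end{lem}
\begin{IEEEproof}
Let $P$ be the law of $\X$, take $\X'$ independent of $(\X,\Z)$, and set
\[
m(\x,\y)\coloneqq2^{\frac{v(\x)}2}\eu^{-\frac\theta2\|\y-\Hm\x\|^2},\qquad \D\coloneqq\Hm(\X-\X'),\qquad V\coloneqq2^{\frac{v(\X)+v(\X')}2},
\]
as well as $b\coloneqq\theta-\frac12$. The logarithms inside the expectations below grow at most quadratically in $\|\Z\|$, so they are integrable. We have
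\begin{align*}
I(\X;\Y)-\E[v(\X)]&\stackrel{a)}{\ge}\E\biggl[\log\frac{m(\X,\Y)}{\int m(\x',\Y)\dd P(\x')}\biggr]-\E[v(\X)]\\
&\stackrel{b)}{=}-\E\Bigl[\log\E\bigl[V\eu^{-\frac\theta2\|\D\|^2-\theta\D^T\Z-b\|\Z\|^2}\,\big|\,\X,\Z\bigr]\Bigr]-br\log\eu\\
&\stackrel{c)}{\ge}-\log\E\bigl[V\eu^{-\frac\theta2\|\D\|^2-\theta\D^T\Z-b\|\Z\|^2}\bigr]-br\log\eu\\
&\stackrel{d)}{=}-\log\E\bigl[V\eu^{-\frac\theta4\|\D\|^2}\bigr]+\frac r2\log(2\theta)-br\log\eu .
\end{align*}
In $a)$, the two sides differ by the mean relative entropy between the posterior of $\X$ given $\Y$ and the law proportional to $m(\x,\Y)\dd P(\x)$. Step $b)$ uses $\Y-\Hm\X'=\D+\Z$ and $\E[\|\Z\|^2]=r$. Step $c)$ is Jensen's inequality. Step $d)$ averages over $\Z$ by means of
\[
\E\bigl[\eu^{-\theta\mathbf d^T\Z-b\|\Z\|^2}\bigr]=(2\pi)^{-\frac r2}\int_{\R^r}\eu^{-\theta\|\z\|^2-\theta\mathbf d^T\z}\dd\z=(2\theta)^{-\frac r2}\eu^{\frac\theta4\|\mathbf d\|^2}.
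\]
The last two terms of the chain add up to $-\frac r2\kappa(2\theta)$.
\end{IEEEproof}

\begin{theorem}\emph{(Pairwise Lower Bound)}\label{thm:lower}
For every nonempty compact $\cX$, every $\Hm$ of rank $r$, and every $\theta>0$,
\[
C(\cX,\Hm)\ge\underline C_\theta(\cX,\Hm)\coloneqq J_\theta(\cX,\Hm)-\frac r2\kappa(2\theta).
\]
Every minimizer of \eqref{eq:J}, used as the input distribution, achieves $I(\X;\Y)\ge\underline C_\theta(\cX,\Hm)$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:lower} with $v=0$ to a minimizer.
\end{IEEEproof}

Two members of this family are known. For $\theta=\frac12$, it is the cutoff rate. For $\theta=1$, it is the Jensen bound of \cite[Th.~5]{dytso}, applied after the reduction in Remark~\ref{rem:rank}.

\section{Gap to the Capacity}\label{sec:gap}

\subsection{Arbitrary Channel Matrices and Input Spaces}
For a common value of $\theta$, the term $J_\theta$ cancels from the difference of the two bounds. This gives the main result.

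\begin{theorem}\emph{(Uniform Gap)}\label{thm:gap}
Let $\cX\subset\R^{n_t}$ be nonempty and compact, and let $\Hm$ have rank $r$. Then
\[
\underline C_{3/4}(\cX,\Hm)\le C(\cX,\Hm)\le\bar C_{3/4}(\cX,\Hm)=\underline C_{3/4}(\cX,\Hm)+c\,r,
\]
where
\[
c\coloneqq\frac12\log\frac{32}{27}=0.12255\ldots
\]
\end{theorem}
\begin{IEEEproof}
The inequalities are Theorems~\ref{thm:upper} and \ref{thm:lower}. By \eqref{eq:kappa},
\begin{align*}
\kappa(\tfrac34)&=\log\tfrac43-\tfrac14\log\eu=0.05436\ldots,\\
\tfrac12\kappa(\tfrac32)&=\tfrac14\log\eu-\tfrac12\log\tfrac32=0.06819\ldots,
\end{align*}
and the sum is $\frac12\log\bigl(\frac{16}9\cdot\frac23\bigr)=c$.
\end{IEEEproof}

The value $\theta=\frac34$ is the best common choice, because $\kappa(\theta)+\frac12\kappa(2\theta)$ has derivative $\bigl(2-\frac3{2\theta}\bigr)\log\eu$.

\begin{remark}\label{rem:known}
For comparison, earlier pairwise bounds combine as follows. For finitely supported inputs, \cite{kolchinsky} gives $I(\X;\Y)\le-\E[\log\int k_2(\X,\x')\dd P(\x')]$. Maximum diversity does not depend on the order of the diversity \cite{leinster}, so the right-hand side is at most $J_2$. Hence $C\le J_2$. Convolution with a density does not increase the $L^2$ norm, so \eqref{eq:L2} yields $J_2\le J_1+\frac r2$. Together with the Jensen bound $C\ge J_1-\frac r2\log\frac\eu2$, this leaves a gap of $\frac r2\log\eu\approx0.72\,r$.
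\end{remark}

\begin{remark}
For a finite input space, \eqref{eq:J} is a quadratic program with $|\cX|$ variables and requires no integration over the output. For any compact $\cX$, if $\int k_\theta(\x,\x')\dd P(\x')$ is constant on $\cX$, then $P$ is a minimizer. Indeed, $\cE_\theta(P)^2=\cE_\theta(P,P')^2\le\cE_\theta(P)\cE_\theta(P')$ for every $P'\in\cP(\cX)$. With $\Hm$ the identity, this gives two closed forms. For a product of circles with radii $A_1,\dots,A_\ell$ (constant-envelope signaling),
\[
J_\theta=-\sum_{i=1}^\ell\log\bigl(\eu^{-\theta A_i^2/2}I_0(\theta A_i^2/2)\bigr),
\]
where $I_0$ is the modified Bessel function. For a binary linear code with $N_w$ words of weight $w$, sent with amplitudes $\pm A$,
\[
J_\theta=\log\sum_wN_w-\log\sum_wN_w\,\eu^{-\theta A^2w}.
\]
\end{remark}

\subsection{Tightness of the Bounds}
When $n$ is large and $\Hm\cX$ is nearly a ball, \eqref{eq:oldgap} is smaller than $cn$. That gap is derived in \cite{dytso} from the second-moment upper bound $\frac r2\log(1+s)$, with $s$ as below. The next result shows that nothing is lost in this case either: paired with the EPI bound, Theorem~\ref{thm:upper} does at least as well.

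\begin{prop}\emph{(Comparison with the Second-Moment Bound)}\label{prop:moment}
Let $s\coloneqq\frac1r\max_{\x\in\cX}\|\Hm\x\|^2$ and $\theta\coloneqq\frac{2+s}{2+2s}$. Then
\[
\bar C_\theta(\cX,\Hm)\le\frac r2\log(1+s).
\]
\end{prop}
\begin{IEEEproof}
Put $t=(1+s)/\theta$. For every $P\in\cP(\cX)$,
\begin{align*}
\cE_\theta(P)&\stackrel{a)}{\ge}\Bigl(\frac{4\pi}\theta\Bigr)^{\frac r2}\frac{\bigl(\int p_P\,\phi_t\bigr)^2}{\int\phi_t^2}
=\Bigl(\frac{4\pi}\theta\Bigr)^{\frac r2}(4\pi t)^{\frac r2}\,\bigl(\E[\phi_{(2+s)/\theta}(\Hm\X)]\bigr)^2\\
&\stackrel{b)}{\ge}\biggl(\frac{2\sqrt{1+s}}{2+s}\biggr)^r\eu^{-\frac{r\theta s}{2+s}}
\stackrel{c)}{=}\bigl(\theta\sqrt{1+s}\bigr)^{-r}\eu^{-r(1-\theta)}.
\end{align*}
Step $a)$ combines \eqref{eq:L2} with the Cauchy--Schwarz inequality, $b)$ uses $\|\Hm\X\|^2\le rs$, and $c)$ uses the definition of $\theta$. Taking logarithms gives $J_\theta\le\frac r2\log(1+s)-r\kappa(\theta)$.
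\end{IEEEproof}

At high amplitude, the two families of bounds meet. For convex input spaces and invertible matrices, the resulting expansion of the capacity is the one in \cite{favano}.

\begin{prop}\emph{(High Amplitude Regime)}\label{prop:high}
Suppose that $\cK\coloneqq\Hm\cX\subset\R^r$ has positive volume. For fixed $\theta>0$ and $A\to\infty$,
\begin{equation}
J_\theta(A\cX,\Hm)=\log\Vol(A\cK)-\frac r2\log\frac{4\pi}\theta+o(1).\label{eq:Jhigh}
\end{equation}
Consequently, $\bar C_{1/2}(A\cX,\Hm)$, $\underline C_1(A\cX,\Hm)$, and $C(A\cX,\Hm)$ all equal
\[
\log\Vol(A\cK)-\frac r2\log(2\pi\eu)+o(1).
\]
\end{prop}
\begin{IEEEproof}
There is an input on $A\cX$ for which $\Hm\X$ is uniform on $A\cK$; for instance, take the lexicographically smallest preimage of a uniform point. For this input,
\[
\cE_\theta(P)\le\frac1{\Vol(A\cK)}\int_{\R^r}\eu^{-\frac\theta4\|\uu\|^2}\dd\uu=\frac{(4\pi/\theta)^{r/2}}{\Vol(A\cK)}.
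\]
Conversely, let $P\in\cP(A\cX)$ be arbitrary and put $\cS=A\cK+\ball(\sqrt A)$. Since $p_P$ is the density of $\Hm\X+\Z/\sqrt\theta$, the Cauchy--Schwarz inequality gives
\[
\int p_P^2\ge\frac{\bigl(\int_{\cS}p_P\bigr)^2}{\Vol(\cS)}\ge\frac{\Pr\bigl[\|\Z\|\le\sqrt{\theta A}\,\bigr]^2}{A^r\,\Vol\bigl(\cK+\ball(A^{-1/2})\bigr)}.
\]
The numerator tends to one. As $\cK$ is compact, $\Vol(\cK+\ball(A^{-1/2}))\to\Vol(\cK)$. With \eqref{eq:L2}, this proves \eqref{eq:Jhigh}. The last claim follows from $\kappa(\frac12)=\frac12\log\frac4\eu$, $\kappa(2)=\log\frac\eu2$, and Theorems~\ref{thm:upper} and \ref{thm:lower}.
\end{IEEEproof}

For the power-constrained scalar channel, the difference between capacity and cutoff rate is known to approach $\frac12\log\frac4\eu\approx0.279$ bit at high signal-to-noise ratio \cite{gallager}. Per dimension, no compact input space does worse.

\begin{cor}\emph{(Capacity and Cutoff Rate)}\label{cor:cutoff}
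For every nonempty compact $\cX$ and every $\Hm$ of rank $r$,
\[
0\le C(\cX,\Hm)-J_{1/2}(\cX,\Hm)\le\frac r2\log\frac4\eu .
\]
For each fixed $\Hm$, the right-hand side cannot be replaced by a smaller number.
\end{cor}
\begin{IEEEproof}
Take $\theta=\frac12$ in Theorems~\ref{thm:upper} and \ref{thm:lower}. By Proposition~\ref{prop:high}, the right-hand side is approached by $\cX=\ball(A)$ as $A\to\infty$.
\end{IEEEproof}

We next ask how much room there is in the constants of Theorem~\ref{thm:gap}.

\begin{prop}\emph{(Size of the Constants)}\label{prop:sharp}
Fix $\theta>0$, and suppose that the numbers $a,b$ satisfy
\[
an\le C(\ball(A),\Id_n)-J_\theta(\ball(A),\Id_n)\le bn
\]
for all $n\ge1$ and $A\ge0$. Then the following hold.
\begin{itemize}
\item[(i)] If $\frac12\le\theta\le1$, then $b\ge\kappa(\theta)$. In this range, the constant of Theorem~\ref{thm:upper} is thus the smallest one that is valid in all dimensions.
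\item[(ii)] For every $\theta>0$, we have $b-a\ge\kappa(2/\eu)=0.06147\ldots>c/2$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
The choice $A=0$ shows that $0\in[a,b]$. Letting $A\to\infty$ in Proposition~\ref{prop:high} shows that $\frac12\log\frac2{\eu\theta}\in[a,b]$. These two facts prove (i) for $\theta=1$ and $\theta=\frac12$.

For $\frac12<\theta<1$, put $s=\frac{2-2\theta}{2\theta-1}$ and $A=\sqrt{ns}$, so that $\theta=\frac{2+s}{2+2s}$. The EPI bound \cite[Th.~3]{dytso} reads
\[
C(\ball(A),\Id_n)\ge\frac n2\log\biggl(1+\frac{\Vol(\ball(A))^{2/n}}{2\pi\eu}\biggr),
\]
and $\Vol(\ball(\sqrt{ns}))^{2/n}\to2\pi\eu s$ by Stirling's formula. Proposition~\ref{prop:moment} gives $J_\theta\le\frac n2\log(1+s)-n\kappa(\theta)$. Subtracting, dividing by $n$, and letting $n\to\infty$ proves (i).

For (ii), we distinguish three cases. If $\theta\notin[\frac12,1]$, then
\[
b-a\ge\Bigl|\frac12\log\frac2{\eu\theta}\Bigr|\ge\frac12\log\frac\eu2>\kappa(2/\eu).
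\]
If $\frac12\le\theta\le\frac2\eu$, then $b-a\ge\kappa(\theta)\ge\kappa(2/\eu)$. If $\frac2\eu\le\theta\le1$, then
\[
b-a\ge\kappa(\theta)+\frac12\log\frac{\eu\theta}2=\frac12\kappa(2\theta).
\]
The last expression increases with $\theta$ and equals $\kappa(2/\eu)$ at $\theta=2/\eu$.
\end{IEEEproof}

\subsection{Finite Constellations}
For diagonal $n\times n$ matrices and per-antenna amplitude constraints, products of pulse-amplitude constellations come within $1.64\,n$ bits of the capacity \cite[Th.~9]{dytso}. If the product structure is given up, the gap becomes smaller and the restrictions on $\Hm$ and $\cX$ disappear. For a list $\x_1,\dots,\x_M\in\cX$, with repetitions allowed, let $I(\x_1,\dots,\x_M)$ be the mutual information when each entry is sent with probability $1/M$. The greedy rule in part (ii) is a form of kernel herding \cite{chen}.

\begin{theorem}\emph{(Equiprobable Signaling)}\label{thm:finite}
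Let $\cX$ be nonempty and compact, let $\Hm$ have rank $r$, and put $N\coloneqq2^{J_{3/4}(\cX,\Hm)}$. Then $N\le2^{C(\cX,\Hm)+0.069\,r}$, and the following hold.
\begin{itemize}
\item[(i)] There is a list of $M=\lceil N\rceil$ points of $\cX$ with
\[
I(\x_1,\dots,\x_M)\ge C(\cX,\Hm)-c\,r-1 .
\]
If $\cX$ has no isolated points, the points can be taken distinct.
\item[(ii)] Let $\x_1\in\cX$ be arbitrary, and let $\x_{m+1}$ minimize $\sum_{i\le m}k_{3/4}(\x,\x_i)$ over $\x\in\cX$. Then, for every $M\ge1$,
\[
I(\x_1,\dots,\x_M)\ge C(\cX,\Hm)-c\,r-2\log\bigl(1+\sqrt{N/M}\bigr).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The bound on $N$ follows from Theorem~\ref{thm:lower}. Write $\cE=\cE_{3/4}$ and $\sigma_m=\sum_{i\le m}\delta_{\x_i}$, and let $P^\star$ minimize $\cE$, so that $\cE(P^\star)=1/N$. Lemma~\ref{lem:lower} with $v=0$ and Theorem~\ref{thm:upper} show that every list satisfies
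\begin{equation}
I(\x_1,\dots,\x_M)\ge C(\cX,\Hm)-c\,r-\log\frac{N\,\cE(\sigma_M)}{M^2}.\label{eq:list}
\end{equation}

For (i), draw the points independently from $P^\star$. Then
\[
\E\biggl[\frac{\cE(\sigma_M)}{M^2}\biggr]=\frac1M+\Bigl(1-\frac1M\Bigr)\frac1N<\frac2N,
\]
so some list has $\cE(\sigma_M)/M^2<2/N$, and \eqref{eq:list} applies. This strict inequality survives small perturbations. If $\cX$ has no isolated points, such a perturbation makes the points distinct.

For (ii), put $a_m=\sqrt{\cE(\sigma_m)}$ and $\varepsilon=N^{-1/2}$. A minimum is at most an average, so
\[
\cE(\delta_{\x_{m+1}},\sigma_m)\le\cE(P^\star,\sigma_m)\le\varepsilon a_m,
\]
where the second step is the Cauchy--Schwarz inequality. Hence $a_{m+1}^2\le(a_m+\varepsilon)^2+1$. We claim that $a_m\le m\varepsilon+\sqrt m$. This holds for $m=1$ because $a_1=1$. If it holds for $m$, then
\[
a_{m+1}^2\le\bigl((m+1)\varepsilon+\sqrt m\bigr)^2+1\le\bigl((m+1)\varepsilon+\sqrt{m+1}\bigr)^2 .
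\]
Thus $N\cE(\sigma_M)/M^2\le(1+\sqrt{N/M})^2$, and \eqref{eq:list} gives the result.
\end{IEEEproof}

\section{Additional Average Constraints}\label{sec:cost}
A support constraint often comes with constraints on averages, such as total power, per-antenna power, or optical intensity \cite{li}. Let $\g:\cX\to\R^\ell$ be continuous, and let $C^{\g}(\cX,\Hm)$ be the maximum in \eqref{eq:capacity} over the inputs with $\E[\g(\X)]\le\mathbf 0$ componentwise. Following Gallager's treatment of input costs \cite[Ch.~7]{gallager}, we tilt the kernel and define
\begin{align*}
J_\theta(\bl)&\coloneqq-\log\min_{P\in\cP(\cX)}\E\Bigl[k_\theta(\X,\X')\,2^{\frac12\bl^T(\g(\X)+\g(\X'))}\Bigr],\\
J_\theta^{\g}(\cX,\Hm)&\coloneqq\inf_{\bl\in[0,\infty)^\ell}J_\theta(\bl),
\end{align*}
where $\X,\X'$ are again drawn independently from $P$.

\begin{theorem}\emph{(Uniform Gap with Costs)}\label{thm:cost}
Let $\cX$ be nonempty and compact, let $\Hm$ have rank $r$, and let $\g$ be continuous. Suppose that some input on $\cX$ satisfies $\E[\g(\X)]\le\mathbf 0$. Then, for every $\theta>0$,
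\[
J_\theta^{\g}(\cX,\Hm)-\frac r2\kappa(2\theta)\le C^{\g}(\cX,\Hm)\le J_\theta^{\g}(\cX,\Hm)+r\kappa(\theta).
\]
For $\theta=\frac34$, the two bounds differ by $c\,r$ bits, whatever the number $\ell$ of constraints.
\end{theorem}
\begin{IEEEproof}
Fix $\bl\in[0,\infty)^\ell$, put $v=\bl^T\g$, and let
\[
L(\bl)\coloneqq\max_{P\in\cP(\cX)}\bigl\{I(\X;\Y)-\E[v(\X)]\bigr\}.
\]
Lemma~\ref{lem:lower} gives $L(\bl)\ge J_\theta(\bl)-\frac r2\kappa(2\theta)$.

For the other direction, apply Lemma~\ref{lem:kkt} to the kernel $k_\theta(\x,\x')2^{(v(\x)+v(\x'))/2}$. Let $P^\star$ be a minimizer and set $\mathrm d\mu=2^{v/2}\dd P^\star$. Then $\cE_\theta(\mu)=2^{-J_\theta(\bl)}$ and
\[
\int k_\theta(\x,\x')\dd\mu(\x')\ge2^{-J_\theta(\bl)-v(\x)/2}\qquad\text{for all }\x\in\cX .
\]
Inserting these into \eqref{eq:dual} gives $L(\bl)\le J_\theta(\bl)+r\kappa(\theta)$.

The function $I(\X;\Y)-\bl^T\E[\g(\X)]$ is concave and continuous in $P$ on the compact convex set $\cP(\cX)$, and it is affine in $\bl$ on the convex set $[0,\infty)^\ell$. By Sion's minimax theorem \cite{sion}, the maximum over $P$ and the infimum over $\bl$ may be exchanged. The infimum over $\bl$ equals $I(\X;\Y)$ for feasible $P$ and $-\infty$ otherwise. Hence $C^{\g}=\inf_{\bl}L(\bl)$, and the theorem follows by taking the infimum in both bounds on $L(\bl)$.
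\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For a fixed real channel matrix, white Gaussian noise, and a compact input space, one quadratic minimization locates the capacity in an interval of length less than $0.123$ bit per unit of rank. Invertibility, convexity, and the packing efficiency play no role in this gap.

By Theorem~\ref{thm:gap} and Proposition~\ref{prop:sharp}, the shortest interval of the form $[J_\theta+ar,\,J_\theta+br]$ that always contains the capacity has a length between $0.061\,r$ and $0.123\,r$. Its exact length is open. Since the upper constant is optimal for $\frac12\le\theta\le1$, any gain in that range must come from the lower bound. It is also open whether Lemma~\ref{lem:dual} has a useful counterpart for non-Gaussian noise.

\end{document}
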